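\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Stochastic separation theorems for typical points:\\ log-concave data and the optimality of Fisher's discriminant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-shot correction of errors of Artificial Intelligence (AI) systems relies on separating a point from a large dataset by Fisher's discriminant. For general whitened log-concave data in $\R^n$, the known guarantee covers $\exp(b\sqrt n)$ points, and this order cannot be improved if every point has to be separated. We show that this barrier is caused by a vanishing fraction of the points. For every centred log-concave distribution with covariance $\Sigma$ and effective dimension $d=\Tr\Sigma/\|\Sigma\|$, almost all of $\exp((1-\eps)\alpha d/(4\log d))$ random points are Fisher separable, with threshold $\alpha$, from the whole rest of the sample. The order $d/\log d$ is optimal, and the constant is within a factor $4$ of optimal. For whitened data and groups of $k$ errors with $17\log^2n\le k=o(n/\log n)$ we find the exact boundary: one Fisher discriminant separates the group from $\exp((1+o(1))n/(2k))$ points and no more, whatever the log-concave distribution. Finally, no linear corrector that makes polynomially many statistical queries can improve the order $n/\log n$, although the order $n$ is attainable when the distribution is known. In this model Fisher's discriminant is therefore optimal up to a constant in the exponent.
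\end{abstract}

\noindent\emph{Keywords:} stochastic separation, Fisher's discriminant, log-concave distribution, stochastic localization, statistical queries

\section{Introduction: the boundary of the post-classical world}

Many effects of high dimension appear long before the dimension reaches the sample size. Developing an idea of \citet{Donoho}, \citet{GGT} call a dataset of $M$ points \emph{post-classical} if its intrinsic dimension is much larger than $\log M$. The central effect in this regime is stochastic separation: a point $x$ of a centred dataset can be cut off from the other points by Fisher's discriminant, that is, by a hyperplane orthogonal to $x$. If $x$ represents an error of an AI system, then this error can be corrected without retraining. \citet{GGT} ask where exactly the post-classical regime ends, how its boundary depends on the distribution, and whether the admissible $\log M$ is always linear in the dimension.

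For general log-concave distributions the known answer is restrictive. Fisher separability is guaranteed for $\log M$ of order $\sqrt n$, and no higher power of $n$ is possible. Larger samples have been reached either by narrowing the class of distributions \citep{GGT} or by replacing Fisher's discriminant with a hyperplane adapted to the distribution \citep{GGMT}.

The bound $\sqrt n$ concerns the worst point of the sample. A corrector, however, has to separate only the error that has occurred. We study this problem and obtain three answers.
\begin{enumerate}
\item For a typical point, the boundary in the class of all log-concave distributions is $\log M\asymp d/\log d$, where $d$ is the effective dimension. The number of attributes plays no role, and whitening is not needed.
\item For whitened data and groups of $k$ errors, in a wide range of $k$, the boundary is $\log M\sim n/(2k)$ for \emph{every} log-concave distribution.
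\item The logarithm in the first answer cannot be removed by any linear corrector that is efficient in the statistical query model.
\end{enumerate}

Sec.~\ref{sec:typical} gives the definitions and an example that limits what can be proved. Sec.~\ref{sec:known} discusses earlier work. Secs.~\ref{sec:main}, \ref{sec:groups} and \ref{sec:sq} prove the three answers. Sec.~\ref{sec:summary} collects the results, and Sec.~\ref{sec:concl} discusses their meaning and their limitations.

\section{Separation of a typical point}\label{sec:typical}

We write $(\cdot,\cdot)$ for the inner product, $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. A random vector is \emph{log-concave} if it has a density $e^{-V}$ with convex $V:\R^n\to\R\cup\{\infty\}$. It is \emph{isotropic}, or whitened, if it has mean zero and covariance $I$.

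\begin{definition}
Let $\alpha\in(0,1]$. A point $x$ is \emph{$\alpha$-Fisher separable} from a set $Y$ if $(x,y)<\alpha(x,x)$ for all $y\in Y$. If the data follow a distribution $\mu$, then the \emph{false alarm probability} of $x$ is
\[
p_\alpha(x)=\mu\{y:\ (x,y)\ge\alpha(x,x)\}.
\]
\end{definition}

A fixed point $x$ is separable from $M$ independent data points with probability $(1-p_\alpha(x))^M$. Hence the boundary for this point is at $M\approx1/p_\alpha(x)$. The two-point estimates of \citet{GGT} bound the mean of $p_\alpha(x)$. We will bound its quantiles, which can be far smaller.

\begin{definition}
For $d\ge1$, let $\mathcal L(d)$ be the class of centred log-concave distributions, in spaces of any finite dimension, whose covariance $\Sigma$ satisfies $\Sigma\le I$ and $\Tr\Sigma\le d$.
\end{definition}

Isotropic log-concave distributions in $\R^n$ belong to $\mathcal L(n)$. Multiplying all data by a scalar does not affect separability. After such a rescaling, any centred log-concave distribution belongs to $\mathcal L(d)$, where $d=\Tr\Sigma/\|\Sigma\|$ is its \emph{effective dimension}.

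\begin{example}\label{ex:exp}
Let $\mu$ be the distribution in $\R^n$ with independent coordinates of density $e^{-1-t}$, $t\ge-1$. It is isotropic and log-concave. For every $x$ with a positive coordinate,
\begin{equation}\label{eq:example}
p_\alpha(x)\ge\exp\Big(-2-\frac{\alpha\|x\|^2}{\max_jx_j}\Big).
\end{equation}
If $\alpha,\eps$ are fixed and $\log M\ge(1+\eps)\alpha n/\log n$, then, among $M$ i.i.d. points, the expected fraction of those that are $\alpha$-Fisher separable from the rest tends to $0$.
\end{example}

\begin{proof}[Detail]
Let $x_j$ be the largest coordinate. A false alarm occurs if $y_j\ge\alpha\|x\|^2/x_j$ and $\sum_{i\ne j}x_iy_i\ge0$. These events are independent, and the second has probability at least $1/e$ by Gr\"unbaum's inequality. This gives \eqref{eq:example}. For $x$ drawn from $\mu$, both $\|x\|^2/n$ and $\max_jx_j/\log n$ tend to $1$ in probability. Hence $Mp_\alpha(x)\to\infty$ in probability.
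\end{proof}

\section{Analysis of earlier results}\label{sec:known}

The general guarantee for Fisher's discriminant is the following.

\begin{theorem}[\citealp{Gorban2018}]\label{th:old}
For every $\delta>0$ there are $a,b>0$ such that, among $M\le ae^{b\sqrt n}$ i.i.d. points from an isotropic log-concave distribution in $\R^n$, every point is $1$-Fisher separable from the others with probability at least $1-\delta$.
\end{theorem}

\citet[Example 4]{GGT} showed that $\sqrt n$ cannot be replaced here by a higher power of $n$. For arbitrary hyperplanes the situation is different. By a result of \citet{BGP} and the slicing theorem \citep{KL2025}, a random point of a log-concave distribution lies, with high probability, in a half-space of measure $e^{-cn}$. \citet{GGMT} develop the corresponding theory of one-shot separation. They give a closed formula for a suitable half-space when the coordinates are independent. In the general case the half-space is defined through the distribution itself.

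The estimates closest to our problem come from convex geometry. \citet{Milman} bounded the mean width of centroid bodies, extending the work of \citet{Paouris}. This controls the moments of $(g,y)$ for a typical Gaussian vector $g$. \citet{EL} compared norms of log-concave and Gaussian vectors, and their comparison is now known to lose only a factor $C\sqrt{\log n}$ \citep[Theorem 1.2]{Bizeul}. These two results can be combined to separate a typical point from $\exp(cn/\log^3n)$ isotropic points. \citet{Bizeul} also found the optimal order of the mean width of an isotropic convex body. To obtain the right order for separation, together with the leading constants, we avoid the comparison with a Gaussian vector.

Our main external tool is the following inequality. It extends the sharp thin-shell bound of \citet{CK}; see also \citet[Appendix A]{Bizeul}.

\begin{theorem}[\citealp{Letwin}]
If $z$ is isotropic and log-concave, $B$ is a symmetric matrix and $u$ is a vector, then
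\begin{equation}\label{eq:third}
\Var\,(Bz,z)\le8\|B\|_{\HS}^2,\qquad
\big\|\E[(u,z)\,z\otimes z]\big\|_{\HS}^2\le8\|u\|^2 .
\end{equation}
\end{theorem}

In particular, $\Var\|x\|^2\le8d$ for distributions in $\mathcal L(d)$. We also use the inequality of \citet{BL}: if $Q\ge0$ and a density is the product of $e^{-(Qy,y)/2}$ and a log-concave function, then its covariance $A$ satisfies
\begin{equation}\label{eq:BL}
Q^{1/2}AQ^{1/2}\le I .
\end{equation}
For Gr\"unbaum's inequality, Borell's lemma and the exponential decay of log-concave tails we refer to \citet{BGVV}.

\section{Separation theorems for general log-concave distributions}\label{sec:main}

\subsection{The main estimates}

In the next theorem the error $x$ and the data may have different distributions.

\begin{theorem}\label{th:main}
For all $\eps\in(0,1)$ and $\alpha\in(0,1]$ there is $K=K(\eps,\alpha)$ with the following property. Let $\mu$ and the distribution of $x$ belong to $\mathcal L(d)$, and let $\delta\in(0,1)$. Then, with probability at least $1-\delta$,
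\begin{equation}\label{eq:main}
p_\alpha(x)\le K\exp\Big(-\frac{(1-\eps)\,\alpha\|x\|^2}{4\log(Kd/\delta)}\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:almostall}
Fix $\eps$ and $\alpha$. Let $F$ be a set of $M$ i.i.d. points from a centred log-concave distribution whose effective dimension $d$ is at least $d_0(\eps,\alpha)$. If
\[
M\le\exp\Big((1-\eps)\frac{\alpha d}{4\log d}\Big),
\]
then the expected fraction of points $x\in F$ that are not $\alpha$-Fisher separable from $F\setminus\{x\}$ is at most $2d^{-\eps/4}$.
\end{corollary}

By Example~\ref{ex:exp}, the constant $4$ cannot be replaced by any number below $1$. In that example $\max_jx_j\ge\log(n/\delta)-2$ with probability greater than $\delta$, for all $n\ge2$ and $\delta\le1/2$. Thus \eqref{eq:example} also shows that \eqref{eq:main} has the right dependence on $\delta$.

Both statements follow from an estimate for the logarithmic Laplace transform
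\[
\varphi(u)=\log\int e^{(u,y)}\,d\mu(y).
\]

\begin{theorem}\label{th:laplace}
For every $\eps\in(0,1)$ there is $K=K(\eps)$ with the following property. Let $\mu$ and the distribution of $x$ belong to $\mathcal L(d)$, let $\delta\in(0,1)$, and let
\begin{equation}\label{eq:range}
0<\lambda\le\frac{1-\eps}{4\log(Kd/\delta)} .
\end{equation}
Then, with probability at least $1-\delta$,
\[
\varphi(\lambda x)\le\tfrac12(1+\eps)\lambda^2\|x\|^2+K .
\]
If $x$ is a standard Gaussian vector, it suffices that \eqref{eq:range} holds with $\lambda^2$ in place of $\lambda$.
\end{theorem}

The proof uses the measures
\[
d\mu_{Q,\theta}(y)=\exp\big((\theta,y)-\tfrac12(Qy,y)-\Lambda\big)\,d\mu(y),\qquad Q\ge0,
\]
where $\Lambda=\Lambda(Q,\theta)$ is the normalizing constant. We denote their mean by $a$ and their covariance by $A$, and put
\begin{equation}\label{eq:wR}
w=\theta-Qa,\qquad R=\Lambda-\tfrac12(Qa,a).
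\end{equation}
First we show that $\varphi(w/(1+\eps))$ is at most about $R+\frac12\Tr Q$ whenever $\|Q\|$ is small. Then we construct a random pair $(Q,\theta)$ for which $w$ is exactly the required multiple of $x$, $\Tr Q$ is about $\|w\|^2$, and $R$ is negligible.

We may assume that $\mu$ and the distribution of $x$ have compact support. Indeed, restrict each of them to a large ball and restore its mean and covariance by an affine map close to the identity. As the radius grows, the distributions converge in total variation. The Laplace transforms converge pointwise, because the set $\{\varphi<\infty\}$ is open for log-concave $\mu$. Our estimates do not depend on the support, so they pass to the limit.

In the rest of the proof $\mu\in\mathcal L(d)$, $0<\eps\le1/10$, and $C$ denotes absolute constants.

\subsection{Removing the Gaussian factor}

The first proposition limits the growth of the covariance under an exponential tilt. Differentiating the covariance along tilts is a method of \citet{EK}.

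\begin{proposition}\label{prop:tilt}
Let $m$ be the mean of $\mu_{0,u}$, and let $\omega_i$ be the eigenvalues of its covariance. Then $\sum_i(\log\omega_i)_+^2\le8(u,m)$.
\end{proposition}

\begin{proof}
Let $m_r$ and $\Sigma_r$ be the mean and covariance of $\mu_{0,ru}$, $0\le r\le1$, and let $z$ be a whitened vector from this distribution. Differentiation gives $m_r'=\Sigma_ru$ and
\[
\Sigma_r^{-1/2}\Sigma_r'\Sigma_r^{-1/2}=\E[(\Sigma_r^{1/2}u,z)\,z\otimes z].
\]
The family $\Sigma_r$ is analytic, so its eigenvalues $\omega_i(r)$ and an orthonormal eigenbasis can be chosen differentiable. In this basis the diagonal entries of the last matrix are $(\log\omega_i)'$. By \eqref{eq:third},
\[
\sum_i\big((\log\omega_i)'\big)^2\le8(\Sigma_ru,u)=8(u,m_r)' .
\]
Now integrate, using the Cauchy--Schwarz inequality, $\omega_i(0)\le1$ and $m_0=0$.
\end{proof}

\begin{proposition}\label{prop:remove}
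There is $s_1(\eps)>0$ such that, for all $\theta$ and all $Q\ge0$ with $\|Q\|\le s_1(\eps)$,
\[
\varphi\Big(\frac w{1+\eps}\Big)\le R+\tfrac12(1+\eps)^2\Tr Q .
\]
\end{proposition}

\begin{proof}
Write $\nu=\mu_{Q,\theta}$, and let $\KL$ denote relative entropy. Let $\rho$ be a probability measure with mean $m$, covariance $\Sigma$ and $\KL(\rho|\mu)<\infty$. Applying \eqref{eq:BL} to the exponential tilts of $\nu$, we get
\[
\log\int e^{(Qv,\,y-a)}d\nu(y)\le\tfrac12(Qv,v)\quad\text{for all }v.
\]
With $v=m-a$, the variational formula for entropy gives $\KL(\rho|\nu)\ge\frac12(Q(m-a),m-a)$. On the other hand,
\[
\KL(\rho|\mu)=\KL(\rho|\nu)+(\theta,m)-\tfrac12(Qm,m)-\tfrac12\Tr(Q\Sigma)-\Lambda .
\]
The terms quadratic in $m$ cancel, and we obtain
\begin{equation}\label{eq:basic}
(w,m)\le R+\KL(\rho|\mu)+\tfrac12\Tr(Q\Sigma).
\end{equation}

A few very large eigenvalues of $\Sigma$ can spoil this bound. We reduce their effect by conditioning on a noisy observation, as in \citet{Eldan2020} and \citet{EM}. Let $Y\sim\rho$, $B=(\eps Q)^{1/2}$ and $Z=BY+G$, where $G$ is an independent standard Gaussian vector. Put $\Delta=\log\det(I+B\Sigma B)$. The mutual information of $Y$ and $Z$ is at most $\Delta/2$. Comparison with the best linear estimator of $BY$ gives
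\[
\eps\,\E\Tr\big(Q\Cov(Y|Z)\big)\le\Tr\big[B\Sigma B(I+B\Sigma B)^{-1}\big]\le\Delta .
\]
Apply \eqref{eq:basic} to the conditional distributions of $Y$ given $Z$, and average. The averaged relative entropy is $\KL(\rho|\mu)$ plus the mutual information. Hence
\begin{equation}\label{eq:basic2}
(w,m)\le R+\KL(\rho|\mu)+\frac{1+\eps}{2\eps}\,\Delta .
\end{equation}

Let $\|Q\|\le s$ and $\Sigma_+=(\Sigma-(1+\eps)I)_+$. Since $\log\det$ is monotone and concave,
\[
\Delta\le\eps(1+\eps)\Tr Q+\log\det(I+B\Sigma_+B)\le\eps(1+\eps)\Tr Q+\log\det(I+s\Sigma_+).
\]
If $\omega_i$ are the eigenvalues of $\Sigma$, then the last term is at most $\eta(s)\sum_i(\log\omega_i)_+^2$, where
\[
\eta(s)=\sup_{\omega\ge1+\eps}\frac{\log(1+s\omega)}{\log^2\omega}.
\]
Treating $\omega\le s^{-1/2}$ and $\omega>s^{-1/2}$ separately shows that $\eta(s)\to0$ as $s\to0$. Choose $s_1$ so that $8\eta(s_1)\le\eps^2$.

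Now take $u=w/(1+\eps)$ and $\rho=\mu_{0,u}$. Then $\KL(\rho|\mu)=(u,m)-\varphi(u)$. By Proposition~\ref{prop:tilt}, inequality \eqref{eq:basic2} yields
\[
(1+\eps)(u,m)\le R+(u,m)-\varphi(u)+\tfrac12(1+\eps)^2\Tr Q+\eps(u,m).
\]
The terms with $(u,m)$ cancel, and the claim follows.
\end{proof}

\subsection{Localization along a prescribed martingale}

We recall the stochastic localization of \citet{Eldan2013}. Let $N_t$ be a continuous local martingale in $\R^n$ with matrix bracket $d[N]_t=H_t\,dt$. The \emph{localization of $\mu$ driven by $N$} is the process $\mu_{Q_t,\theta_t}$, where
\begin{equation}\label{eq:sde}
dQ=H\,dt,\qquad d\theta=dN+Ha\,dt,\qquad Q_0=0,\quad\theta_0=0 .
\end{equation}
It\^o's formula gives
\begin{equation}\label{eq:ito}
d\Lambda=(a,dN)+\tfrac12(Ha,a)\,dt,\qquad da=A\,dN,\qquad dA=T(dN)-AHA\,dt,
\end{equation}
where $T(v)=\int(v,y-a)\,(y-a)\otimes(y-a)\,d\mu_{Q,\theta}(y)$. If $N$ is a standard Brownian motion, then $\|A_t\|\le1/t$ by \eqref{eq:BL}, and $a_t$ converges almost surely to a vector with distribution $\mu$.

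Put $\sigma_t=\int_0^t\|H_r\|\,dr$, so that $\|Q_t\|\le\sigma_t$. We fix the notation
\[
L=\eps^{-2},\qquad 0<s\le s_0(\eps):=\min\{\eps^3,s_1(\eps)\},\qquad
\pi(s)=\exp\Big(-\frac{(1-\eps)^2}{4s}\Big).
\]
Bounds for $\|A_t\|$ through a trace potential are standard \citep{Eldan2013,KL2022}. The potential below is chosen to give the constant $4$ and the effective dimension.

\begin{proposition}\label{prop:cov}
For any driving martingale, the probability that $\|A_t\|\ge L$ at some time $t$ with $\sigma_t\le s$ is at most $d\,\pi(s)$.
\end{proposition}

\begin{proof}
Let $\beta=(1-\eps)/(2s)$. Since $s\le\eps^3$, we have $\beta\ge12\sqrt L$. Define
\[
g(\omega)=e^{-\beta/\sqrt\omega},\qquad \bar g(\omega)=\frac{\beta^2}{4\omega^3}\,g(\omega).
\]
Then $g'\ge0$ and $g''\le\bar g$. For $\omega\in(0,L]$ the number $v=\beta/(2\sqrt\omega)$ is at least $6$, and
\[
\omega\bar g'/\bar g=v-3>0,\qquad \omega^2\bar g''/\bar g=(v-3)^2+3-\tfrac32v>0 .
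\]
So $\bar g$ is increasing and convex on $(0,L]$. Consequently, on this interval,
\begin{equation}\label{eq:divided}
\frac{g'(\omega)-g'(\omega')}{\omega-\omega'}\le\frac{\bar g(\omega)+\bar g(\omega')}2,
\end{equation}
where the quotient means $g''(\omega)$ if $\omega=\omega'$.

Consider $\Phi=\Tr g(A)$ up to the first time when $\|A\|=L$. Work in an eigenbasis of $A$, with eigenvalues $\omega_i$. Let $\kappa_{ijk}$ be the third moments of the whitened measure $\mu_{Q,\theta}$, so that $T(e_k)_{ij}=\sqrt{\omega_i\omega_j\omega_k}\,\kappa_{ijk}$. The second derivative of $\Tr g(A)$ in a symmetric direction $P$ equals $\sum_{ij}P_{ij}^2\,(g'(\omega_i)-g'(\omega_j))/(\omega_i-\omega_j)$. The term $-AHA$ in \eqref{eq:ito} can only decrease $\Phi$. By \eqref{eq:divided}, the drift of $\Phi$ is therefore at most
\[
\frac{\|H\|}2\sum_{ijk}\bar g(\omega_i)\,\omega_i\omega_j\omega_k\,\kappa_{ijk}^2
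\le\frac{\|H\|}2\sum_{ij}\bar g(\omega_i)\,\omega_i\,\omega_j^2\,b_{ij},
\qquad b_{ij}=\sum_k\kappa_{ijk}^2 .
\]
Here we used $2\omega_j\omega_k\le\omega_j^2+\omega_k^2$. The weights $b_{ij}$ are symmetric, and the functions $\omega\bar g(\omega)$ and $\omega^2$ are both increasing. Hence replacing $\omega_j^2$ by $\omega_i^2$ does not decrease the last sum. By \eqref{eq:third}, $\sum_jb_{ij}\le8$. Thus the drift is at most
\[
4\|H\|\sum_i\bar g(\omega_i)\omega_i^3=\beta^2\|H\|\,\Phi,
\]
and the stopped process $\Phi e^{-\beta^2\sigma}$ is a nonnegative supermartingale.

For $\omega\le1$ and $\beta\ge2$ we have $g(\omega)\le\omega e^{-\beta}$, so $\Phi_0\le de^{-\beta}$. On the event in question the supermartingale reaches the level $e^{-\beta\eps-\beta^2s}$. The probability of this is at most $d\exp(-\beta(1-\eps)+\beta^2s)=d\,\pi(s)$.
\end{proof}

The next proposition is the main step. We choose the driving martingale so that the vector $w$ in \eqref{eq:wR} follows a path given in advance.

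\begin{proposition}\label{prop:steer}
Let $w_t=\int_0^t\Gamma_r\,dW_r$, where $W$ is a standard Brownian motion and $\Gamma$ is a progressively measurable matrix process with $\int_0^\infty\|\Gamma_t\|^2dt<(1-\eps)^2s$ almost surely. Then, outside an event of probability $(d+6)\pi(s)$,
\[
\varphi\Big(\frac{w_\infty}{1+\eps}\Big)\le\big(\tfrac12+C\eps\big)\|w_\infty\|^2+C\eps^{-5}.
\]
\end{proposition}

\begin{proof}
Solve \eqref{eq:sde} together with
\begin{equation}\label{eq:control}
dN=(I-QA)^{-1}dw .
\end{equation}
The coefficients are smooth functions of $(Q,\theta)$ while $I-QA$ is invertible, so a local solution exists. Run it until the first time $\tau$ when $\|A\|=L$ or $\sigma=s$. Before $\tau$ we have $\|QA\|\le sL\le\eps$, and therefore $\|H\|\le(1-\eps)^{-2}\|\Gamma\|^2$. It follows that $\sigma$ never reaches $s$. Since $[N]$ and $a$ are bounded, the solution does not explode and converges as $t\uparrow\tau$. By Proposition~\ref{prop:cov}, $\tau=\infty$ outside an event of probability $d\,\pi(s)$.

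Stop all processes at $\tau$, and put $V=\Tr[w]_\tau$. By \eqref{eq:control},
\begin{equation}\label{eq:trQ}
(1+\eps)^{-2}V\le\Tr Q_\tau\le(1-\eps)^{-2}V .
\end{equation}
From \eqref{eq:sde} and \eqref{eq:ito} we get $d(\theta-Qa)=(I-QA)\,dN=dw$. Thus $w_t=\theta_t-Q_ta_t$, in agreement with \eqref{eq:wR}. The same formulas give
\begin{equation}\label{eq:dR}
dR=(a,dw)-\tfrac12\Tr(QAHA)\,dt,\qquad R_0=0 .
\end{equation}

It remains to bound the stochastic integrals. If $X$ is a real continuous local martingale with $X_0=0$ and $b>0$, then the exponential supermartingale inequality shows that, outside an event of probability $e^{-1/s}\le\pi(s)$,
\begin{equation}\label{eq:expmart}
X_t\le\frac bs[X]_t+\frac1{2b}\quad\text{for all }t .
\end{equation}
Let $z$ be either of the martingales $a$ and $w$, and let $z_*=\sup_t\|z_t\|<\infty$. In both cases $z_0=0$, $\Tr[z]_\tau\le2L^2V$, and the bracket of $\int(z,dz)$ is at most $L^2sz_*^2$. Apply \eqref{eq:expmart} with $b=1/(4L^2)$ in the identity $\|z\|^2=\Tr[z]+2\int(z,dz)$. This gives $z_*^2\le2L^2V+z_*^2/2+4L^2$, that is,
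\[
z_*^2\le4L^2(V+2).
\]
The bracket of $\pm\int(z,dw)$ is at most $sz_*^2$. Hence \eqref{eq:expmart} with $b=\eps/(4L^2)$ gives
\begin{equation}\label{eq:integrals}
\Big|\int_0^\tau(a,dw)\Big|\le\eps V+C\eps^{-5},\qquad
\big|\|w_\tau\|^2-V\big|=2\Big|\int_0^\tau(w,dw)\Big|\le2\eps V+C\eps^{-5}.
\end{equation}
We have used \eqref{eq:expmart} six times. On the remaining event, Proposition~\ref{prop:remove} together with \eqref{eq:trQ}, \eqref{eq:dR} and \eqref{eq:integrals} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:laplace}]
Take $s=(1-\eps)^2/(4\log(Kd/\delta))$, where $K\ge8$ is so large that $s\le s_0(\eps)$. Then $\pi(s)=\delta/(Kd)$.

As in \citet{EL}, represent $x$ as $\int_0^\infty\tilde A_t\,dW_t$, where $\tilde A_t$ is the covariance in the localization of the distribution of $x$ driven by $W$. By Proposition~\ref{prop:cov} and the bound $\|\tilde A_t\|\le1/t$, outside an event of probability $d\,\pi(s)$ we have
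\[
\int_0^\infty\|\tilde A_t\|^2dt\le L^2s+\frac1s\le\frac{1+\eps}s .
\]
Let $\Gamma_t=(1+\eps)\lambda\tilde A_t$ until $\int_0^t\|\tilde A_r\|^2dr$ reaches $(1+2\eps)/s$, and let $\Gamma_t=0$ afterwards. Then $w_\infty=(1+\eps)\lambda x$ outside the same event. If $\lambda\le(1-4\eps)s$, then
\[
\int_0^\infty\|\Gamma_t\|^2dt\le(1+\eps)^2(1+2\eps)(1-4\eps)^2s<(1-\eps)^2s .
\]
Proposition~\ref{prop:steer} now gives $\varphi(\lambda x)\le(\frac12+C\eps)\lambda^2\|x\|^2+C\eps^{-5}$ outside an event of probability $(2d+6)\pi(s)\le\delta$. Replacing $\eps$ by a small multiple of it and enlarging $K$ proves the first assertion. For Gaussian $x$, take $x=W_1$, and $\Gamma_t=(1+\eps)\lambda I$ for $t\le1$ and $\Gamma_t=0$ for $t>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Theorem~\ref{th:laplace} with $\eps/2$ and the largest admissible $\lambda$. After enlarging $K$ we may assume that $\lambda\le\eps\alpha/2$. By Chernoff's inequality,
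\[
p_\alpha(x)\le\exp\big(\varphi(\lambda x)-\lambda\alpha\|x\|^2\big)\le\exp\big(K-(1-\eps/2)\lambda\alpha\|x\|^2\big).
\]
This is \eqref{eq:main}, with $e^K$ in place of $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:almostall}]
Rescale so that $\|\Sigma\|=1$, and put $\eta=\eps/4$. By \eqref{eq:third}, $\Prob[\|x\|^2<(1-\eta)d]\le8/(\eta^2d)$. Apply Theorem~\ref{th:main} with $\eta$ in place of $\eps$ and with $\delta=d^{-\eta}$. A given point fails to be separable with probability at most
\[
\frac8{\eta^2d}+d^{-\eta}+MK\exp\Big(-\frac{(1-\eta)^2\alpha d}{4\log(Kd^{1+\eta})}\Big).
\]
Since $(1-\eta)^2/(1+\eta)>1-\eps$, this is at most $2d^{-\eta}$ for large $d$.
\end{proof}

\subsection{Some consequences}

In this subsection $\alpha$ and $\eps$ are fixed and $n\to\infty$. The first corollary connects the single error with the whole sample. It does not need the i.i.d. assumption.

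\begin{corollary}\label{cor:many}
Let $x_1,\dots,x_m$ have arbitrary isotropic log-concave distributions in $\R^n$. Let $y_1,\dots,y_M$ have a common distribution from $\mathcal L(n)$, and assume only that $x_i$ and $y_j$ are independent for each pair $i,j$. If
\[
4\log(mn)\,\log(mM)\le(1-\eps)\alpha n,
\]
then, with probability tending to $1$, every $x_i$ is $\alpha$-Fisher separable from $\{y_1,\dots,y_M\}$.
\end{corollary}

\begin{proof}
Put $\eta=\eps/10$. By \citet{BM}, $\Prob[\|x_i\|^2<(1-\eta)n]\le e^{-c(\eta)n}$ with $c(\eta)>0$. Apply Theorem~\ref{th:main} with $\eta$ and $\delta=n^{-\eta}/m$. For large $n$ the probability of failure is at most
\[
me^{-c(\eta)n}+n^{-\eta}+mMK\exp\Big(-\frac{(1-5\eta)\alpha n}{4\log(mn)}\Big).
\]
The hypothesis implies $m\le e^{\sqrt n}$, so all three terms tend to $0$.
\end{proof}

The boundary is thus a hyperbola. Its end $m=M$ has the order $\sqrt n$ of Theorem~\ref{th:old}. For polynomially many errors the order is $n/\log n$.

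The next corollary shows that a training set of linear size is enough for whitening.

\begin{corollary}\label{cor:train}
Let $\mu$ be any log-concave distribution in $\R^n$. Let $c$ and $S$ be the empirical mean and covariance of at least $K(\eps,\alpha)\,n$ i.i.d. points, and let $x$ be a further independent point. With probability tending to $1$,
\[
\mu\big\{y:\ (S^{-1}(x-c),y-c)\ge\alpha(S^{-1}(x-c),x-c)\big\}\le\exp\Big(-(1-\eps)\frac{\alpha n}{4\log n}\Big).
\]
\end{corollary}

\begin{proof}
By affine invariance we may assume that $\mu$ is isotropic. Let $\eta>0$ be small. By \citet{ALPT} and \eqref{eq:third}, for large $K$ we have $\|S-I\|\le\eta$, $\|c\|\le1$ and $|\|x\|^2-n|\le\eta n$ with probability tending to $1$. Then every $y$ in the half-space satisfies $(S^{-1}x,y)\ge(1-C\eta)\alpha n$ or $|(S^{-1}c,y)|\ge\eta\alpha n$. The second set has measure exponentially small in $n$. For the first, condition on $S$ and apply Theorem~\ref{th:main}, with threshold $(1-C'\eta)\alpha$, to the vector $(1-\eta)S^{-1}x$, whose distribution is in $\mathcal L(n)$.
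\end{proof}

\begin{remark}
Theorem~\ref{th:laplace} also gives an explicit constant in the mean width theorem of \citet{Bizeul}. Let $\mu$ be isotropic and uniform on a convex body with support function $h$. Contract the body by the factor $1-r$ towards a point where $(u,\cdot)$ is maximal. Jensen's inequality on the contracted body gives $\varphi(u)\ge n\log(1-r)+rh(u)$. Hence $\varphi(u)=o(n)$ implies $h(u)\le(1+o(1))n$. By the Gaussian case of the theorem, the Gaussian median of $h$ is at most $(2+o(1))n\sqrt{\log n}$. Since $h$ is $(n+1)$-Lipschitz, so is its Gaussian mean. The spherical mean of $h$ is therefore at most $(2+o(1))\sqrt{n\log n}$. For the simplex the constant is $\sqrt2$.
\end{remark}

\section{Optimal separation theorems for small thresholds and groups of errors}\label{sec:groups}

For small $\alpha$ the exponent can be found exactly, and it is the same as for Gaussian data.

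\begin{theorem}\label{th:exact}
Fix $\eps_0>0$. For each $n$, let $\mu$ and the distribution of $x$ be isotropic and log-concave in $\R^n$. If $\alpha\sqrt n\to\infty$ and $\alpha\le(1-\eps_0)/(4\log n)$, then
\[
\frac{-\log p_\alpha(x)}{\alpha^2n/2}\longrightarrow1\quad\text{in probability.}
\]
\end{theorem}

The range of $\alpha$ has the optimal order: by \eqref{eq:example}, the conclusion fails in Example~\ref{ex:exp} for $\alpha\ge3/\log n$. Small thresholds arise when one corrector serves many errors.

\begin{corollary}\label{cor:group}
Let $x_1,\dots,x_k,y_1,\dots,y_M$ be i.i.d. points from an isotropic log-concave distribution in $\R^n$, where $17\log^2n\le k=o(n/\log n)$, and let $S=x_1+\dots+x_k$. For fixed $\eps\in(0,1)$,
\[
\Prob\Big[\min_i(S,x_i)>\max_j(S,y_j)\Big]\longrightarrow
\begin{cases}
1,&\text{if }\log M\le(1-\eps)\,n/(2k),\\
0,&\text{if }\log M\ge(1+\eps)\,n/(2k).
\end{cases}
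\]
\end{corollary}

We first complement Theorem~\ref{th:laplace} with a lower bound.

\begin{proposition}\label{prop:two}
In the setting of Theorem~\ref{th:exact}, let $\lambda\sqrt n\to\infty$ and $\limsup4\lambda\log n<1$. Then $\varphi(\lambda x)/(\lambda^2n/2)\to1$ in probability.
\end{proposition}

\begin{proof}
We have $\|x\|^2/n\to1$ in probability. The upper bound is Theorem~\ref{th:laplace} with $\delta=1/\log n$ and arbitrarily small $\eps$.

For the lower bound, use the construction from its proof with $\lambda/(1+\eps)$ in place of $\lambda$. Then $s\to0$ and $\E V\le\lambda^2n$. With probability tending to $1$, we have $w_\tau=\lambda x$ and \eqref{eq:integrals} holds. All quantities below are taken at time $\tau$. The variational formula for entropy gives
\[
\varphi(w)\ge(w,a)-\KL(\mu_{Q,\theta}|\mu)=R+\tfrac12\Tr Q+\tfrac12\Tr\big(Q(A-I)\big).
\]
By \eqref{eq:dR} and \eqref{eq:integrals}, $R\ge-\eps V-C\eps^{-5}-sL^2\Tr Q$.

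To estimate the last trace, note that before $\tau$ we have $\|T(v)\|_{\HS}^2\le8L^3\|v\|^2$ by \eqref{eq:third}, and $\|AHA\|_{\HS}\le L^2(\|H\|\Tr H)^{1/2}$. Since $A_0=I$, formula \eqref{eq:ito} gives
\[
\E\|A-I\|_{\HS}^2\le(16L^3+2L^4s)\,\E\Tr Q .
\]
Also $\|Q\|_{\HS}^2\le s\Tr Q$. For fixed $\eps$, the Cauchy--Schwarz inequality yields $\E|\Tr(Q(A-I))|=O(\sqrt s\,\lambda^2n)=o(\lambda^2n)$. Together with \eqref{eq:trQ} and \eqref{eq:integrals}, this shows that $\varphi(\lambda x)\ge(\frac12-C\eps)\lambda^2n$ with probability tending to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
We use Cram\'er's change of measure. Put $b=\alpha^2\|x\|^2$ and $\xi=(x,y)/(\alpha\|x\|^2)$, where $y\sim\mu$. Fix a small $\eta>0$. By Proposition~\ref{prop:two}, for all $x$ in a set of probability tending to $1$ we have $b=(1+o(1))\alpha^2n$ and
\[
\log\E_ye^{ub\xi}=\varphi(u\alpha x)=\big(\tfrac12u^2+o(1)\big)b,\qquad u\in\{1,\,1+\eta,\,1+2\eta\}.
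\]
With $u=1$, Chernoff's inequality gives $p_\alpha(x)=\Prob_y[\xi\ge1]\le e^{-(1/2+o(1))b}$. Next, tilt the distribution of $\xi$ by $e^{(1+\eta)b\xi}$. By Chernoff's inequality and the three estimates above, the tilted probability that $\xi\notin[1,1+2\eta]$ is at most $2e^{-(\eta^2/2+o(1))b}\to0$. Undoing the tilt, we get
\[
p_\alpha(x)\ge\exp\Big(\big[\tfrac12(1+\eta)^2-(1+\eta)(1+2\eta)+o(1)\big]b\Big).
\]
Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:group}]
The vector $x=S/\sqrt k$ is isotropic and log-concave. For fixed $t\in(0,1]$, Theorem~\ref{th:exact} with $\alpha=t/\sqrt k$ gives, in probability,
\begin{equation}\label{eq:group}
\mu\{y:\ (S,y)\ge t\|x\|^2\}=\exp\big(-(t^2+o(1))\,n/(2k)\big).
\end{equation}
The average of the numbers $(S,x_i)$ is $\|x\|^2$. So \eqref{eq:group} with $t=1$ proves the second assertion.

For the first, take $t=1-\eps/3$. By \eqref{eq:group}, $\max_j(S,y_j)<t\|x\|^2$ with probability tending to $1$. It remains to show that $\min_i(S,x_i)\ge(1-2\eta)n$ with probability tending to $1$, for each fixed $\eta\in(0,1)$. By \eqref{eq:third}, all the numbers $\|x_i\|^2$ are within $\eta n$ of $n$ outside an event of probability $8k/(\eta^2n)\to0$. Given such an $x_i$, the sum $\sum_{l\ne i}(x_l,x_i)$ has independent centred log-concave terms with variances at most $2n$. By Bernstein's inequality, it is below $-\eta n$ with probability at most $\exp(-c\min\{\eta^2n/k,\eta\sqrt n\})=o(1/k)$.
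\end{proof}

\begin{remark}
No other hyperplane gives a better guarantee in this class. For Gaussian data, every half-space containing $S/k$ has measure at least $e^{-(1+o(1))n/(2k)}$. If all closed half-spaces containing a point have measure at least $3n/M$, then this point lies in the convex hull of $M$ i.i.d. points with probability at least $1-2^{-n}$ \citep[Theorem 14]{HLO}. Hence for $\log M\ge(1+\eps)n/(2k)$ the group is, with probability tending to $1$, not linearly separable at all.
\end{remark}

\section{Optimality of Fisher's discriminant among efficient correctors}\label{sec:sq}

Fisher's discriminant achieves a false alarm probability $e^{-cn/\log n}$, while a half-space adapted to $\mu$ achieves $e^{-cn}$. We now ask whether such a half-space can be found efficiently. We use the statistical query model of \citet{Kearns}, which describes algorithms that access the data through averages, such as moment methods and gradient descent on an expected loss.

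\begin{definition}
A \emph{statistical query corrector with budget $B$} is a randomized algorithm that receives an error $x$ and adaptively submits at most $B$ measurable functions $f:\R^n\to[-1,1]$. For each of them it receives an answer within $1/B$ of $\int f\,d\mu$. It then returns a closed half-space $\mathcal H$ containing $x$. Its running time is not restricted.
\end{definition}

On whitened data, Fisher's half-space $\{y:(x,y)\ge(x,x)\}$ is such a corrector, and it makes no queries.

\begin{theorem}\label{th:sq}
For every positive integer $D$ there is $C_D$ such that the following holds for all large $n$. For every statistical query corrector with budget $n^D$, there are an isotropic log-concave distribution $\mu$ in $\R^n$ and a valid way of answering the queries such that, for $x\sim\mu$, with probability at least $0.99$,
\[
\mu(\mathcal H)\ge\exp(-C_D\,n/\log n).
\]
The distribution $\mu$ is a rotation of a product distribution.
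\end{theorem}

We hide exponential tails behind Gaussian moments and a random rotation. This method of constructing hard instances is due to \citet{DKS}. \citet{DKRS} extended it to distributions with infinite $\chi^2$-divergence from the Gaussian one. In our problem the queries depend on the point $x$, which is correlated with the rotation, so we give a direct proof by Lindeberg's replacement method. In this section $\ell=8D+8$, and the constants $c,C$ may depend on $D$.

\begin{proposition}\label{prop:match}
There is a symmetric log-concave random variable $\zeta$ whose first $\ell$ moments are standard Gaussian and such that $\Prob[\zeta\ge t]\ge ce^{-Ct}$ for all $t\ge0$.
\end{proposition}

\begin{proof}
For $r>1$, let $V_r(t)=t^2/2$ for $|t|\le r$ and $V_r(t)=r|t|-r^2/2$ otherwise. Choose smooth even functions $h_0,\dots,h_{\ell/2}$ supported in $[-1,1]$ with $\int t^{2j}h_i(t)\,dt=\delta_{ij}$ for $0\le i,j\le\ell/2$. There are unique numbers $c_i$ for which
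\[
(2\pi)^{-1/2}e^{-V_r}+\sum_ic_ih_i
\]
has the Gaussian moments of orders $0,\dots,\ell$. These numbers tend to $0$ as $r\to\infty$. Since $V_r''=1$ on $[-1,1]$, the function is positive and log-concave for large $r$. Its tails are exponential.
\end{proof}

Let $\xi\in\R^n$ have independent coordinates distributed as $(\zeta+g)/\sqrt2$, where $g$ is an independent standard Gaussian variable. For an orthogonal matrix $U$, let $\mu_U$ be the distribution of $U\xi$. It is isotropic and log-concave. Below, $U$ is Haar distributed and independent of $\xi$, $x=U\xi$, and $\gamma$ is the standard Gaussian measure.

\begin{proposition}\label{prop:query}
For every jointly measurable family of functions $f_x:\R^n\to[-1,1]$,
\[
\E\Big|\int f_x\,d\mu_U-\int f_x\,d\gamma\Big|\le Cn^{1-\ell/4}.
\]
\end{proposition}

\begin{proof}
Let $F_x(z)=\int f_x((z+y)/\sqrt2)\,d\gamma(y)$. Bessel's inequality for Hermite polynomials gives $\|\nabla^\ell F_x(z)\|_{\HS}\le\sqrt{\ell!}$ for all $x$ and $z$. The two integrals are the means of $F_x(Uz)$ over a fresh vector $z$ whose coordinates are independent copies of $\zeta$ and of $g$, respectively.

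Replace these coordinates one at a time. At step $j$, let $z$ be the hybrid vector with $j$-th coordinate set to $t$, and let $\psi_j(t)=\E_zF_x(Uz)$. Since the moments of $\zeta$ and $g$ agree, Taylor's formula with integral remainder bounds the change at this step by
\[
\int|\psi_j^{(\ell)}(t)|\,q(t)\,dt,\qquad
q(t)=\E\big[|\zeta|^{\ell-1}\mathbf 1_{|\zeta|\ge|t|}+|g|^{\ell-1}\mathbf 1_{|g|\ge|t|}\big].
\]
The function $q$ decays exponentially. With $v=Ue_j$, it therefore suffices to prove
\begin{equation}\label{eq:deriv}
\E\big|(\nabla^\ell F_x(Uz),v^{\otimes\ell})\big|\le C(1+|t|)^\ell n^{-\ell/4}.
\end{equation}

Condition on $\xi,z,U\xi,Uz$. The tensor $J=\nabla^\ell F_x(Uz)$ is then fixed. Let $P$ be the orthogonal projection onto the span of $\xi$ and $z$. The vector $v$ is the sum of the fixed vector $UPe_j$ and a vector $v_1$ that is uniform on a sphere of radius at most $1$ in the orthogonal complement of $U\xi$ and $Uz$. Let $v'$ be a conditionally independent copy of $v$. For the conditional expectation $\E'$ we have
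\[
\E'(J,v^{\otimes\ell})^2\le\|J\|_{\HS}^2\,\|\E'v^{\otimes2\ell}\|_{\HS}
\le\ell!\,\big(\E'(v,v')^{2\ell}\big)^{1/2}.
\]
Here $(v,v')=\|Pe_j\|^2+(v_1,v_1')$ and $\E'(v_1,v_1')^{2\ell}\le Cn^{-\ell}$.

The Gram matrix of $\xi$ and $z$ is at least the sum over $i\ne j$ of the independent matrices $(\xi_i,z_i)^\top(\xi_i,z_i)$, each of which has mean $I$. By Markov's inequality for moments of order $2\ell$, it is at least $(n/2)I$ outside an event of probability $Cn^{-\ell}$. Outside this event $\|Pe_j\|^2\le2(\xi_j^2+t^2)/n$, and always $\|Pe_j\|\le1$. Hence
\[
\E(v,v')^{2\ell}\le C(1+|t|)^{4\ell}n^{-\ell},
\]
and \eqref{eq:deriv} follows from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sq}]
Answer a query $f$ by $\int f\,d\gamma$ whenever this is valid, and by $\int f\,d\mu_U$ otherwise. Fix the internal randomness of the corrector, and consider the run in which all answers are Gaussian. Its queries and its output depend on $x$ only. By Proposition~\ref{prop:query}, Markov's inequality and the union bound, all these answers are valid outside an event of probability $Cn^{2D+1-\ell/4}=C/n$. So it suffices to study the output $\mathcal H$ of this run.

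We have $\mathcal H\supset\{y:(u,y)\ge(u,x)\}$ for a unit vector $u$ that depends on $x$ only. Put $b=\max_i|(u,Ue_i)|$, and note that $b\ge n^{-1/2}$. Let $j$ maximize $|\xi_j|$. Given $\xi$ and $x$, we have $Ue_j=\xi_jx/\|\xi\|^2+v_1$, where $v_1$ is uniform on a sphere of radius at most $1$ in $x^\perp$. By Chebyshev's inequality, $|(u,v_1)|\le20n^{-1/2}\le20b$ with probability at least $0.995$. In this case
\[
|\xi_j|\,|(u,x)|\le21\,b\,\|\xi\|^2 .
\]
With probability tending to $1$, also $\|\xi\|^2\le2n$ and $|\xi_j|\ge c\log n$, the latter by Proposition~\ref{prop:match}. Then $|(u,x)|/b\le Cn/\log n$.

Under $\mu_U$, the variable $(u,y)$ is the sum of a copy of $b\xi_1$ and an independent symmetric variable. Therefore
\[
\mu_U(\mathcal H)\ge\tfrac12\,\Prob[\xi_1\ge Cn/\log n]\ge\exp(-C_Dn/\log n).
\]
For large $n$ this holds with probability at least $0.99$ over $U$, $x$ and the internal randomness. Hence it holds with at least the same probability for some fixed $U$.
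\end{proof}

\section{Summary: a guide to the results}\label{sec:summary}

Table~\ref{tab} lists the admissible sample sizes for isotropic log-concave data. The result for a typical point also holds without whitening, with the effective dimension in place of $n$ (Corollary~\ref{cor:almostall}), and with whitening estimated from $O(n)$ points (Corollary~\ref{cor:train}).

\begin{table}[h]
\centering
\caption{Admissible $\log M$ in the class of isotropic log-concave distributions in $\R^n$.}\label{tab}
\small
\begin{tabular}{|l|l|l|l|}
\hline
What is separated & Separator & $\log M$ & Source\\
\hline
every point & Fisher & order $\sqrt n$ & Theorem~\ref{th:old} (known)\\
$m\le M$ errors & Fisher, one per error & order $n/\log(mn)$ & Corollary~\ref{cor:many}\\
a typical point & Fisher & order $n/\log n$ & Theorem~\ref{th:main}, Example~\ref{ex:exp}\\
a typical point & polynomial query budget & order $n/\log n$ & Theorems~\ref{th:main} and \ref{th:sq}\\
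a typical point & best half-space, $\mu$ known & order $n$ & Sec.~\ref{sec:known} (known)\\
a group of $k$ errors & one Fisher discriminant & $(1+o(1))\,n/(2k)$ & Corollary~\ref{cor:group}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion: what do these estimates change?}\label{sec:concl}

The bound $\exp(b\sqrt n)$ suggested that exponential tails are a serious obstacle to Fisher correctors. For the correction of any polynomial number of random errors they cost only a logarithm in the exponent. Strong convexity, symmetry and independence of attributes are not needed. The lost logarithm cannot be recovered by a more elaborate linear corrector with a polynomial budget of statistical queries. This gives a precise reason to prefer the simplest discriminant when only log-concavity is known.

The results have three limitations. First, the constants $K$ produced by the proofs are large, so the theorems describe growth rates and do not give useful numerical bounds in dimension $100$. Second, Theorem~\ref{th:sq} concerns statistical queries and is not a lower bound for all polynomial-time algorithms. Third, we have located the best constant in front of $\alpha d/\log d$ only between $1/4$ and $1$. We do not know whether the product of exponential distributions in Example~\ref{ex:exp} is asymptotically the worst case.

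\end{document}
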